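# Can generative AI models keep each other's mistakes alive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly trained on one another's outputs. In the linear regression theory of Vu, Reeves and Wenger, this feedback is stable whenever each model keeps some private real data and answers only the prompts in that data. We ask whether such a system still corrects its mistakes when it is trained with cross-entropy. For $K$ softmax models with synthetic weight $\alpha$ and private-data weight $\beta$, the worst-case answer is decided by

$$R=\frac{\alpha}{(1-\alpha)\beta+\alpha/K}.$$

If $R\le1$, every well-specified system returns to the truth from every starting point. If $R>1$, then for every $\varepsilon$ there is a two-parameter logistic model, shared by all entities, in which the truth is locally stable but a one-time error of size $\varepsilon$ leaves every model almost always wrong, forever. The same threshold governs finite samples. Up to it, the average squared error is $O(d\log n/n)$ with no conditions on the features. Above it, sampling noise alone can ruin nearly identical models in $O(\log n)$ generations. Changing which prompts each model answers restores recovery for every $\alpha<1$.

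## 1 Introduction

A model that publishes a wrong answer may find that answer in its next training set, and so may its competitors. Vu, Reeves and Wenger (2025) introduced a workflow for studying this situation. Each of $K$ entities repeatedly trains on its private data, on common public data, and on a pool of everyone's latest outputs. In their experiments, each model contributes to the pool by answering prompts from its own private dataset.

This protocol looks safe, because each model speaks only where it holds real data and is retrained on that data in every generation. For least squares it is safe. Lemma 1 of Vu et al. shows that any disturbance decays, however large the synthetic weight $\alpha<1$ is.

Language models, however, are trained with cross-entropy. Vu et al. note that their analysis extends to generalized linear models under asymptotic normality, but that describes only small fluctuations around the truth. It leaves a basic question open: *once a mistake enters the pool, does it have to leave?*

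**Contributions.** We determine exactly the triples $(\alpha,\beta,K)$ for which the answer is always yes. In particular, we

- prove that all well-specified softmax systems recover from all mistakes if and only if $R\le1$, and that sharing one architecture does not improve this threshold (Theorems 1 and 2);
- prove that the same condition decides whether finite-sample training from a clean start is uniformly consistent (Theorems 3 and 4);
- give a way of assigning prompts under which $K$ models obey the same recovery bound as a single model (Theorem 5).

A single model always has $R<1$, so the failure comes from the interaction. The setting $\alpha=\beta=1/2$ recommended by Vu et al. has $R=1$ for the two models in their main experiment, and $R>1$ for three or more.

## 2 Related Work

**Stability of a single model.** Recursive training can cause collapse (Shumailov et al., 2024), and retaining real data is the standard remedy (Gerstgrasser et al., 2024). Bertrand et al. (2024) prove local stability, and Dey and Donoho (2024) give a large-sample theory for exponential families. Barzilai and Shamir (2025) prove finite-sample guarantees under regularity conditions, and construct families that collapse quickly without them. Seddik et al. (2024) and Hardt (2026) study language models that fit each context separately. Our failures depend on parameters being shared between contexts.

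**Interacting models.** The closest works are Vu et al. (2025) and two extensions to networks. Wu, Zhou and Su (2026) characterize collapse through the interaction graph, in finite samples for linear regression and asymptotically for M-estimators. Wei, Zhang and Zhang (2026) give sufficient conditions for the local stability of nonlinear systems. We treat only the original workflow, but our criterion is global, is both necessary and sufficient, and involves no curvature constants. It detects failures in systems that are locally stable. Wang (2026) describes contamination by a compartmental epidemic model. Our $R$ acts as a reproduction number, but is derived from the training objective.

**Tools and analogies.** Our upper bounds use two known tools. One is the Pythagorean inequality for log-convex families (Csiszár and Matúš, 2003). The other is a bound on the Shtarkov sum, known for logistic regression from Drmota et al. (2024) and, in sharp form, Chardon, Pathak and Zhivotovskiy (2026). We prove the versions we need and claim no novelty for them. Instability caused by fitting under one distribution and evaluating under another is familiar from off-policy reinforcement learning (Baird, 1995; Tsitsiklis and Van Roy, 1997). Theorem 5 is an analogue of on-policy sampling.

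## 3 Formalizing Interactive Training with Cross-Entropy

There are finitely many prompts $x$ and $V\ge2$ responses $y$. The true response distribution is $p(y\mid x)>0$. Entity $k$ has a private prompt distribution $\mu_k$, and the public data have prompt distribution $\mu_*$. We write $\bar\mu=\frac1K\sum_k\mu_k$.

**Models.** Entity $k$ fits a softmax model with fixed offsets and features $\phi_k(x,y)\in\mathbb R^d$, as when fine-tuning the last layer of a pretrained network. We assume that the model can represent $p$. Placing the origin at the true parameter gives

$$q_{k,\theta}(y\mid x)\propto p(y\mid x)\,e^{\langle\theta,\phi_k(x,y)\rangle}.$$

Let $\mathcal Q_k$ be the closure of this family, so that loss minimizers always exist. The features are *shared* if $\phi_1=\dots=\phi_K$. An *instance* is a choice of $p$, prompt distributions and features.

**Population workflow.** Fix $0<\alpha<1$ and $0<\beta\le1$, and put $b=(1-\alpha)\beta$ and $b_*=(1-\alpha)(1-\beta)$. For conditional distributions $r$ and $q$, let

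$$\mathcal L_\mu(r,q)=-\sum_x\mu(x)\sum_y r(y\mid x)\log q(y\mid x).$$

At generation $t\ge1$, entity $k$ chooses any

$$q_{tk}\in\arg\min_{q\in\mathcal Q_k}\Big\{b\,\mathcal L_{\mu_k}(p,q)+b_*\mathcal L_{\mu_*}(p,q)+\frac\alpha K\sum_{j=1}^K\mathcal L_{\mu_j}(q_{t-1,j},q)\Big\}.\tag{1}$$

These are the weights of Vu et al. The initial outputs $q_{01},\dots,q_{0K}$ are arbitrary conditional distributions and may contain mistakes. Nothing is injected afterwards. The system *recovers* if $q_{tk}(\cdot\mid x)\to p(\cdot\mid x)$ for every $k$ and every $x$ in the support of $\bar\mu$.

**Sampled workflow.** Here each of $\mu_1,\dots,\mu_K,\mu_*$ is the empirical distribution of a fixed list of $n$ prompts, with repeats allowed.

1. Each listed prompt receives one independent real response from $p$. These data are reused in every generation.
2. At $t=0$, each entity minimizes the empirical version of (1) with $\alpha=0$.
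3. At $t\ge1$, each entity $j$ answers its $n$ private prompts with fresh independent samples from $q_{t-1,j}$. Each entity then minimizes the empirical version of (1).

This workflow contains no contamination.

## 4 Theory

**Notation.** We write $\mathrm{KL}_\mu(q\|p)=\sum_x\mu(x)\,\mathrm{KL}(q(\cdot\mid x)\|p(\cdot\mid x))$. We measure the error of the published answers by

$$E_t=\frac1K\sum_k\mathrm{KL}_{\mu_k}(q_{tk}\|p),\qquad \mathrm{err}_t=\frac1K\sum_k\sum_x\mu_k(x)\,\mathrm{TV}\big(q_{tk}(\cdot\mid x),p(\cdot\mid x)\big).$$

The model is the first argument of the divergence, so $E_t$ is large when models often give responses that should be rare. Finally,

$$R=\frac{\alpha}{b+\alpha/K},\qquad R_1=\frac{\alpha}{b+\alpha}<1 .$$

Thus $R_1$ is the value of $R$ for a single model. All proofs are in Appendix B.

**Small mistakes.** Near the truth, models with shared features behave as the linear theory predicts. The next statement is a quantitative form of Lemma 1 of Vu et al., applied to the linearized dynamics.

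> **Proposition 1.** Suppose that the features are shared and that the Fisher information at $p$ under $\bar\mu$ is nonsingular. If all $q_{0k}$ are sufficiently close to $p$, then the population workflow recovers geometrically, with asymptotic rate at most $R_1$.

Linearization therefore shows no threshold in $\alpha$ or $K$.

**Arbitrary mistakes.** Globally, the relevant rate is $R$.

> **Theorem 1.** In the population workflow, for every instance, all initial outputs, and all $t\ge1$ and $k$,
> $$E_t\le R\,E_{t-1},\qquad \mathrm{KL}_{\bar\mu}(q_{tk}\|p)\le E_{t-1}.$$
> If $R\le1$, the system recovers.

To interpret $R$, recall that a fitted softmax model reproduces the total of each feature in its training data. It need not reproduce that total on the prompts where it occurred. Suppose a fraction $\xi$ of the pool shows some mistake, so that the mistake has weight $\alpha\xi$ in each training set. If entity $k$ attributes all of it to its own prompts, which have weight $b+\alpha/K$, then its error rate on those prompts is $R\xi$. These are the prompts whose answers it publishes.

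One might expect shared features to prevent every entity from doing this at once, especially since each has extra correct data on its own prompts. Our main result shows that they do not.

> **Theorem 2.** Let $R>1$, $1<\rho<R$ and $0<\varepsilon<1/2$. There is an instance with responses $\{0,1\}$ and shared features in $\mathbb R^2$ such that:
>
> 1. The Fisher information under each $\mu_k$ is nonsingular. Hence each private dataset determines $p$, and Proposition 1 applies.
> 2. Each entity has a prompt $x_k$ with $\mu_k(x_k)\ge1-\varepsilon$ and $p(1\mid x_k)<\varepsilon/K$.
> 3. If the initial outputs equal $p$, except that $q_{01}(1\mid x_1)=\varepsilon$, then the population workflow satisfies
> $$q_{tk}(1\mid x_k)\ge\min\{1-\varepsilon,\ \rho^t\varepsilon/K\}\qquad\text{for all }k\text{ and all }t\ge1 .$$

Here one entity makes a small mistake once. After $O(\log(K/\varepsilon))$ generations, every model gives the wrong answer almost all the time on the prompt that makes up nearly all of its private data. Each entity would have been exactly right had it ignored the pool.

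Together, Theorems 1 and 2 show that recovery is guaranteed exactly when

$$\alpha\le\alpha_c=\frac{K\beta}{K\beta+K-1}.$$

| $\alpha_c$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
|---|---|---|---|---|---|
| $\beta=1$ | $1$ | $2/3$ | $3/5$ | $4/7$ | $1/2$ |
| $\beta=1/2$ | $1$ | $1/2$ | $3/7$ | $2/5$ | $1/3$ |

**Finite samples.** Put $\eta_n=d\log(nV^2)/n$. The next bounds require no control of feature norms, Fisher information or the smallest response probability.

> **Theorem 3.** Consider the sampled workflow on any instance. If $R<1$, then
> $$\mathbb E\,\mathrm{KL}_{\bar\mu}(q_{tk}\|p)\le\frac{\eta_n}{\alpha(1-R)}\qquad\text{for all }k\text{ and all }t\ge1 .$$
> If $R\le1$, then for all $T\ge1$,
> $$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}_t^2\le\frac{3\eta_n}{b\beta}.$$

The first bound covers every entity's prompts, so it also guarantees transfer between tasks. Above the threshold, the system can fail without any injected mistake.

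> **Theorem 4.** Let $R>1$, $1/R<\lambda<1$ and $0<\varepsilon<1/2$, and put $A=\log(3/\varepsilon)$. Consider the following instance with responses $\{0,1\}$ and $d=1$. Entity $k$'s list consists of $n$ copies of its own prompt $x_k$, and $p(1\mid x_k)=A/n$. Its features are $\phi_k(x_k,1)=1$ and $\phi_k(x_j,1)=\lambda$ for $j\ne k$. All other features vanish, including those of a separate public prompt.
>
> There are $C,c>0$, independent of $n$, such that for all large $n$ the sampled workflow satisfies, with probability at least $1-\varepsilon$,
> $$q_{tk}(1\mid x_k)\ge1-\varepsilon\qquad\text{for all }k\text{ and all }C\log n\le t\le e^{cn}.$$

A response that occurs only a few times in the real data becomes almost the only response given. Since $\lambda$ can be close to one, an arbitrarily small difference between architectures suffices.

Theorems 3 and 4 give a zero–one law. For binary responses and any fixed $d\ge1$,

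$$\lim_{n\to\infty}\ \sup_{\text{instances}}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}_t^2=\begin{cases}0,&R\le1,\\ 1,&R>1.\end{cases}$$

**Restoring recovery.** Amplification is possible because a model is fitted on many prompts but publishes on few. Suppose instead that entity $k$ answers prompts drawn from the non-public part of its training mixture,

$$\nu_k=\frac{b\mu_k+\alpha\bar\mu}{b+\alpha}.$$

The pool still has prompt distribution $\bar\mu$, and nobody needs to identify or filter synthetic responses.

> **Theorem 5.** Replace $\mu_j$ by $\nu_j$ in the last term of (1), and let $E_t^\nu=\frac1K\sum_k\mathrm{KL}_{\nu_k}(q_{tk}\|p)$. Then $E^\nu_t\le R_1E^\nu_{t-1}$. Hence every instance recovers from all initial outputs, for every $K$ and every $\alpha<1$.

## 5 Discussion

**Limitations.** The threshold is a worst-case statement, and particular systems can be safe well above it. The instance in Theorem 2 depends on $\varepsilon$ and uses large features and offsets. The instance in Theorem 4 depends on $n$. In both, the public data carry no information about the affected prompts. We assume fixed features, correct specification and exact minimization, and we report no experiments. Theorem 5 is proved only for the population workflow.

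**Broader Impacts.** Holding correct data on a subject does not by itself protect a model's answers on that subject. A mixing ratio that is safe for one model can also become unsafe when others join, with no warning from local stability analysis.

**Conclusions and Future Work.** Softmax models can keep each other's mistakes alive exactly when $R>1$. We do not know whether sampling noise alone can cause the rapid failure of Theorem 4 when the features are exactly shared. It would also be useful to measure how strongly real language models move other models' errors onto their own prompts.

# Appendix

## A Counterarguments

**Doesn't universality reduce logistic regression to the linear case?** It does for a fixed instance and a fixed number of generations as $n\to\infty$, and our results are consistent with this. Theorem 2 starts outside the neighborhood where linearization is accurate. Theorem 4 concerns a response seen $O(1)$ times, whose count is not approximately normal.

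**Would keeping older outputs in the pool help?** Not at a fixed $\alpha$. The proof of Theorem 2 finds a set of erroneous pools that training maps into itself. This set is convex, so a pool that averages the outputs of generations $0,\dots,t-1$ never leaves it either.

## B Proofs for results in Section 4

We begin with the two known tools. Define

$$\Lambda_\mu(r,q)=\sum_x\mu(x)\sum_yr(y\mid x)\log\frac{q(y\mid x)}{p(y\mid x)}=\mathrm{KL}_\mu(r\|p)-\mathrm{KL}_\mu(r\|q).\tag{2}$$

For $0\le s<1$, let $q^{(s)}=q^{1-s}p^s/Z_s$, where $Z_s(x)$ normalizes over $y$. The map $q\mapsto q^{(s)}$ is continuous and sends $q_{k,\theta}$ to $q_{k,(1-s)\theta}$. It therefore maps $\mathcal Q_k$ into itself.

**Lemma 1.** *Let $w_i\ge0$, let $\omega_i$ be prompt distributions, and suppose that $q$ minimizes $\sum_iw_i\mathcal L_{\omega_i}(r_i,\cdot)$ over $\mathcal Q_k$. Then*

$$\sum_iw_i\,\mathrm{KL}_{\omega_i}(q\|p)\le\sum_iw_i\,\Lambda_{\omega_i}(r_i,q).$$

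*Proof.* The minimum is finite because $p\in\mathcal Q_k$. For each term with $w_i>0$,

$$\mathcal L_{\omega_i}(r_i,q^{(s)})=\mathcal L_{\omega_i}(r_i,q)+s\,\Lambda_{\omega_i}(r_i,q)+\sum_x\omega_i(x)\log Z_s(x).$$

The right derivative of $\log Z_s(x)$ at $s=0$ is $-\mathrm{KL}(q(\cdot\mid x)\|p(\cdot\mid x))$. By minimality, the right derivative of the total loss at $s=0$ is nonnegative. ∎

**Lemma 2.** *Let $\mu$ be the empirical distribution of $x_1,\dots,x_n$. Draw $y_i\sim r(\cdot\mid x_i)$ independently, and let $\hat r$ be the empirical conditional distribution. Then*

$$\mathbb E\sup_{q\in\mathcal Q_k}\Lambda_\mu(\hat r,q)\le\mathrm{KL}_\mu(r\|p)+\eta_n .$$

*Proof.* Write $q(\mathbf y)=\prod_iq(y_i\mid x_i)$ and $\Sigma=\sum_{\mathbf y}\sup_\theta q_{k,\theta}(\mathbf y)$. By continuity, the supremum is the same over $\mathcal Q_k$. Jensen's inequality gives

$$n\,\mathbb E\sup_q\Lambda_\mu(\hat r,q)=\mathbb E\log\frac{r(\mathbf y)}{p(\mathbf y)}+\mathbb E\log\frac{\sup_qq(\mathbf y)}{r(\mathbf y)}\le n\,\mathrm{KL}_\mu(r\|p)+\log\Sigma .$$

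To bound $\Sigma$, take independent standard Gumbel variables $G_{iy}$. Give response $y$ at position $i$ the score $\log p(y\mid x_i)+\langle\theta,\phi_k(x_i,y)\rangle+G_{iy}$. For fixed $\theta$, the vector of highest-scoring responses is almost surely unique and has law $q_{k,\theta}$.

Let $\mathcal A$ be the random set of vectors that are the unique winner for some $\theta$. Then $q_{k,\theta}(\mathbf y)\le\mathbb P(\mathbf y\in\mathcal A)$ for every $\theta$, so $\Sigma\le\mathbb E|\mathcal A|$.

Almost surely, ties between scores occur only on at most $N=n\binom V2$ hyperplanes in $\mathbb R^d$. Each element of $\mathcal A$ wins on a nonempty open set, and the winner is constant on each open cell of this arrangement. Hence $|\mathcal A|\le\sum_{i\le d}\binom Ni\le(N+1)^d\le(nV^2)^d$. ∎

### B.1 Proof of Proposition 1

Let $M_k(\theta)=\sum_{x,y}\mu_k(x)(q_\theta-p)(y\mid x)\,\phi(x,y)$, and define $M_*$ and $\bar M$ likewise from $\mu_*$ and $\bar\mu$. These maps vanish at $0$, where their Jacobians are the Fisher matrices $S_k$, $S_*$ and $\bar S\succ0$. The stationarity condition for (1) is

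$$bM_k(\theta)+b_*M_*(\theta)+\alpha\bar M(\theta)=\alpha u,\qquad u=\frac1K\sum_j\sum_{x,y}\mu_j(x)(q_{t-1,j}-p)(y\mid x)\,\phi(x,y).$$

For small $u$, the inverse function theorem gives a smooth solution $\theta_k(u)$ with $\theta_k(0)=0$. The loss is strictly convex and has a stationary point, so it is coercive. Thus $\theta_k(u)$ gives its unique minimizer over $\mathcal Q_k$.

The next value of $u$ is $\frac1K\sum_kM_k(\theta_k(u))$. The Jacobian of this map at $0$ is

$$J=\frac\alpha K\sum_kS_k(bS_k+\Delta)^{-1},\qquad\Delta=b_*S_*+\alpha\bar S .$$

Put $W_k=\Delta^{-1/2}S_k\Delta^{-1/2}$ and $f(w)=w/(1+bw)$. Then $J$ is similar to $\frac\alpha K\sum_kf(W_k)\succeq0$. By concavity, $f(W_k)\preceq f(1/\alpha)I+f'(1/\alpha)(W_k-I/\alpha)$. Since $f'>0$ and $\frac1K\sum_kW_k\preceq I/\alpha$, the eigenvalues of $J$ lie in $[0,\alpha f(1/\alpha)]=[0,R_1]$. This gives local convergence at the stated rate. ∎

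### B.2 Proof of Theorem 1

Apply Lemma 1 to (1) and expand the right side using (2). Discarding nonnegative divergences leaves

$$b\,\mathrm{KL}_{\mu_k}(q_{tk}\|p)+\alpha\,\mathrm{KL}_{\bar\mu}(q_{tk}\|p)+b\,\mathrm{KL}_{\mu_k}(p\|q_{tk})\le\alpha E_{t-1}.\tag{3}$$

This proves the second inequality of the theorem. Now use $\bar\mu\ge\mu_k/K$ and $b+\alpha/K=\alpha/R$, and average over $k$:

$$\frac\alpha RE_t+\frac bK\sum_k\mathrm{KL}_{\mu_k}(p\|q_{tk})\le\alpha E_{t-1}.$$

This proves $E_t\le RE_{t-1}$.

If $R\le1$, summing over $t$ shows that $\sum_t\mathrm{KL}_{\mu_k}(p\|q_{tk})<\infty$ for each $k$, because $p>0$ makes $E_0$ finite. By Pinsker's inequality, $q_{tk}\to p$ on the support of $\mu_k$. Since $p>0$, it follows that $E_t\to0$. Then (3) gives $\mathrm{KL}_{\bar\mu}(q_{tk}\|p)\to0$, so the system recovers. ∎

### B.3 Proof of Theorem 2

The parameter is $\theta=(h,s)$. Raising $h$ makes the wrong answer more likely on all the prompts $x_j$, and $s$ selects the prompt on which this happens first. A small amount of additional data steers entity $k$ to the value of $s$ that selects $x_k$.

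**Construction.** Put $\gamma=b/\alpha$, so that $1/R=\gamma+1/K$. Fix distinct $c_1,\dots,c_K\in[-\frac18,\frac18]$ with sum zero, and let

$$a_k=\frac{\gamma c_k}{1+\gamma},\qquad D=\min_{j\ne k}|a_j-a_k|\le\frac14 .$$

Let $\delta>0$ be small, $L=\lceil\delta^{-3}\rceil$ and $\sigma(z)=1/(1+e^{-z})$. Entity $k$ has the following prompts.

- The main prompt $x_k$ has weight $1/(1+\delta)$, and
$$q_\theta(1\mid x_k)=\sigma(L\ell_k),\qquad \ell_k=h-1+\delta^2(2a_ks-a_k^2).$$
- The side prompts $x_{ki}$, for integers $|i|\le L$, share the remaining weight equally, and
$$q_\theta(1\mid x_{ki})=\sigma\big(L(s-c_kh)+i\big).$$

There is one public prompt, with zero features. All entities use this same model on all prompts, and the truth is $\theta=0$.

Entity $k$'s feature vectors $L(1,2\delta^2a_k)$ and $L(-c_k,1)$ are linearly independent, because $1+2\delta^2a_kc_k>0$. This proves part 1. It also makes the real-data loss coercive, so every update is attained at a finite $\theta$. Part 2 holds for small $\delta$, since $p(1\mid x_k)\le e^{-L}$.

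**One generation.** Given the outputs $q_1,\dots,q_K$ of one generation, define

$$\xi_j=q_j(1\mid x_j),\qquad\zeta_j=\frac1{2L+1}\sum_iq_j(1\mid x_{ji})-\frac12 .$$

Let $\xi$ and $\zeta$ be their averages over $j$. Primes denote the next generation.

**Lemma 3.** *For all sufficiently small $\delta$, if $\xi\ge\varepsilon/K$ and $|\zeta|\le D/8$, then $|\zeta'|\le D/8$ and $\xi_k'\ge\min\{1-\varepsilon,\rho\xi\}$ for every $k$.*

*Proof.* Implied constants below do not depend on $\delta$ or on the outputs $q_j$. Let

$$g(v)=\frac1{2L+1}\sum_{|i|\le L}\sigma(Lv+i)-\frac12 .$$

This function is odd and increasing. The sum differs from $\#\{|i|\le L:Lv+i>0\}$ by at most $\sum_{i\in\mathbb Z}e^{-|Lv+i|}<4$. Therefore

$$g(v)=v/2+O(1/L)\qquad\text{uniformly for }|v|\le1.\tag{4}$$

Fix $k$, and let $(h,s)$ be its new parameter. Write $m_j=\sigma(L\ell_j)$ and $g_j=g(s-c_jh)$, so that $\xi_k'=m_k$ and $\zeta_k'=g_k$. The stationarity condition for (1) is

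$$\gamma\left[(m_k-p(1\mid x_k))\binom{1}{2\delta^2a_k}+\delta g_k\binom{-c_k}{1}\right]+\frac1K\sum_j\left[(m_j-\xi_j)\binom{1}{2\delta^2a_j}+\delta(g_j-\zeta_j)\binom{-c_j}{1}\right]=0 .$$

All of $m_j,\xi_j,g_j,\zeta_j$ lie in $[-1,1]$. The first coordinate, and the second divided by $\delta$, give

$$\gamma m_k+\frac1K\sum_jm_j=\xi+O(\delta),\tag{5}$$

$$\gamma g_k+\frac1K\sum_jg_j=\zeta+O(\delta).\tag{6}$$

*Step 1: $h$ is close to one.* By (5),

$$(1+\gamma)\max_jm_j\ge\varepsilon/K-O(\delta),\qquad(1+\gamma)\min_jm_j\le1+O(\delta).$$

So the largest $m_j$ is bounded away from zero and the smallest is bounded away from one. Hence $\max_j\ell_j\ge-O(1/L)$ and $\min_j\ell_j\le O(1/L)$, which gives

$$|h-1|\le\delta^2(|s|+1)+O(1/L).$$

Next, $|\zeta|\le1/32$ while $g(1/4)=1/8+O(1/L)$. By (6), the numbers $s-c_jh$ cannot all exceed $1/4$, and cannot all lie below $-1/4$. Thus $|s|\le1/4+|h|/8$. Combining the two bounds gives $h=1+O(\delta^2)$ and $|s-c_jh|\le1$ for all $j$.

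*Step 2: $s$ is close to $a_k$.* We can now apply (4) in (6). Since $\sum_jc_j=0$, we obtain $\gamma(s-c_k)+s=2\zeta+O(\delta)$, that is,

$$s=a_k+\frac{2\zeta}{1+\gamma}+O(\delta).$$

For small $\delta$, this gives $|s-a_k|\le D/4$. It also gives

$$\zeta_k'=\frac{a_k-c_k}2+\frac{\zeta}{1+\gamma}+O(\delta).$$

Averaging over $k$ yields $\zeta'=\zeta/(1+\gamma)+O(\delta)$. Hence $|\zeta'|\le D/8$ for small $\delta$.

*Step 3: the error concentrates on $x_k$.* For $j\ne k$,

$$\ell_k-\ell_j=\delta^2\big[(s-a_j)^2-(s-a_k)^2\big]\ge\delta^2\big[(3D/4)^2-(D/4)^2\big]=\delta^2D^2/2 .$$

If $m_k\ge1-\varepsilon$, we are done. Otherwise $e^{L\ell_k}\le1/\varepsilon$, so for $j\ne k$,

$$m_j\le e^{L\ell_j}\le\varepsilon^{-1}e^{-D^2/(2\delta)}=O(\delta).$$

Then (5) reads $m_k/R=\xi+O(\delta)$. Since $\xi\ge\varepsilon/K$ and $\rho<R$, we get $m_k\ge\rho\xi$ for small $\delta$. ∎

The initial outputs in part 3 have $\xi\ge\varepsilon/K$ and $\zeta=0$. Because $\rho>1$ and $1-\varepsilon\ge\varepsilon/K$, the conclusion of Lemma 3 implies its hypothesis for the next generation. Induction on $t$ proves part 3. ∎

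### B.4 Proof of Theorem 3

Let $\hat p_k$, $\hat p_*$ and $\hat q_{t-1,j}$ be the empirical conditional distributions of the datasets, and let $e_t=\mathbb EE_t$. For $t\ge1$ and $q=q_{tk}$, Lemma 1 gives

$$b\,\mathrm{KL}_{\mu_k}(q\|p)+\alpha\,\mathrm{KL}_{\bar\mu}(q\|p)\le b\Lambda_{\mu_k}(\hat p_k,q)+b_*\Lambda_{\mu_*}(\hat p_*,q)+\frac\alpha K\sum_j\Lambda_{\mu_j}(\hat q_{t-1,j},q).\tag{7}$$

Bound each term on the right by its supremum over $\mathcal Q_k$. Apply Lemma 2, conditionally on the past in the case of the synthetic terms. The weights sum to one, so the right side has expectation at most $\eta_n+\alpha e_{t-1}$. Consequently

$$\frac\alpha Re_t\le\alpha e_{t-1}+\eta_n,\qquad\mathbb E\,\mathrm{KL}_{\bar\mu}(q_{tk}\|p)\le e_{t-1}+\frac{\eta_n}\alpha.\tag{8}$$

The same argument at initialization gives $e_0\le\eta_n/\beta$.

Suppose that $R<1$. The first recursion in (8) has fixed point $e_\infty=\eta_n/(\alpha/R-\alpha)$. Since $\alpha/R-\alpha\le b\le\beta$, we have $e_0\le e_\infty$, and so $e_t\le e_\infty$ for all $t$. The first claim follows from (8), because $e_\infty+\eta_n/\alpha=\eta_n/(\alpha(1-R))$.

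For the second claim, we treat the private-data term in (7) more carefully. By the definition of $q^{(1/2)}$,

$$\Lambda_{\mu_k}(\hat p_k,q)=2\Lambda_{\mu_k}(\hat p_k,q^{(1/2)})+\sum_x\mu_k(x)\log Z_{1/2}(x)^2 .$$

The first term has expectation at most $2\eta_n$, by Lemma 2. For the second, Le Cam's inequality $\mathrm{TV}^2\le1-Z_{1/2}^2$ gives $\log Z_{1/2}^2\le-\mathrm{TV}^2$ at each prompt. Averaging (7) over $k$ and using Jensen's inequality,

$$\frac\alpha Re_t+b\,\mathbb E\,\mathrm{err}_t^2\le\alpha e_{t-1}+(1+b)\eta_n .$$

When $R\le1$, summing over $t\le T$ gives

$$b\sum_{t=1}^T\mathbb E\,\mathrm{err}_t^2\le\alpha e_0+2T\eta_n\le3T\eta_n/\beta .\qquad∎$$

### B.5 Proof of Theorem 4

Let $\gamma=b/\alpha$ and $p_0=A/n$, with $n$ large enough that $p_0\le1/2$. Let $N_t$ count the ones among the $Kn$ responses sampled from the models of generation $t$. Fix $\rho>1$ with $\rho^2<\lambda R$.

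**One generation.** Fix $k$ and $t\ge1$. Write $m=q_{tk}(1\mid x_k)$, and write $m'$ for the common value of $q_{tk}(1\mid x_j)$ over $j\ne k$. Let $\pi_k$ be the fraction of ones in entity $k$'s real data, and let $\xi_j$ be the fraction of ones in entity $j$'s part of the pool. The average of the $\xi_j$ is $\xi=N_{t-1}/(Kn)$. Stationarity gives

$$\gamma(m-\pi_k)+\frac1K(m-\xi_k)+\frac\lambda K\sum_{j\ne k}(m'-\xi_j)=0 .$$

The minimizer lies at $\theta=\pm\infty$ only when all these responses agree, and the equation holds in that case too.

For finite $\theta$, the two probabilities are related by

$$\frac{m'}{1-m'}=\Big(\frac{p_0}{1-p_0}\Big)^{1-\lambda}\Big(\frac m{1-m}\Big)^{\lambda},$$

and at $\theta=-\infty$ both vanish. Therefore, whenever $m\le1-\varepsilon$,

$$\frac mR+(2p_0)^{1-\lambda}\Big(\frac m\varepsilon\Big)^\lambda\ \ge\ \frac mR+m'\ \ge\ \lambda\xi+\gamma\pi_k .\tag{9}$$

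If $m<\min\{1-\varepsilon,\rho^2\xi\}$, then dividing (9) by $\xi$ gives

$$0<\lambda-\frac{\rho^2}R\le\Big(\frac{2KA}{N_{t-1}}\Big)^{1-\lambda}\Big(\frac{\rho^2}\varepsilon\Big)^\lambda .$$

This is impossible once $N_{t-1}$ reaches a constant $B$ independent of $n$. Thus

$$N_{t-1}\ge B\quad\Longrightarrow\quad q_{tk}(1\mid x_k)\ge\min\Big\{1-\varepsilon,\ \frac{\rho^2N_{t-1}}{Kn}\Big\}\ \text{ for all }k.\tag{10}$$

Put $\kappa=(\rho-1)^2/2$, and enlarge $B$ so that $\sum_{i\ge0}e^{-\kappa\rho^iB}\le\varepsilon/3$.

**Reaching $B$.** With probability at least $1-e^{-A}=1-\varepsilon/3$, entity 1's real data contain a one. On this event, (9) shows that in each generation $t\ge1$, entity 1 has either $m>1-\varepsilon$ or

$$nm/R+(2A)^{1-\lambda}(nm/\varepsilon)^\lambda\ge\gamma .$$

Hence $m\ge a/n$ for a constant $a>0$. Conditionally on the past, $N_t$ therefore stochastically dominates $\mathrm{Bin}(n,a/n)$. By the Poisson limit, this variable is at least $B$ with probability bounded away from zero for large $n$. So, on this event, the stopping time $\tau=\min\{t\ge1:N_t\ge B\}$ satisfies $\tau\le\log n$ except with probability $o(1)$.

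**Growth and persistence.** Let $N^\star=(1-\varepsilon)Kn/\rho^2$, which exceeds $B$ for large $n$. Suppose that $N_{t-1}\ge z$ for some $z\in[B,N^\star]$. By (10), $N_t$ conditionally dominates a binomial variable with mean $\rho^2z$. The Chernoff bound gives

$$\mathbb P(N_t<\rho z\mid\text{past})\le e^{-\kappa z}.$$

Apply this successively after time $\tau$, and put $c=\kappa(1-\varepsilon)K/(2\rho^2)$. We obtain

$$N_{\tau+i}\ge\min\{\rho^iB,\ N^\star\}\qquad\text{for all }0\le i\le e^{cn},$$

except with probability at most $\varepsilon/3+e^{cn}e^{-\kappa N^\star}=\varepsilon/3+o(1)$.

The total failure probability is at most $2\varepsilon/3+o(1)$, which is below $\varepsilon$ for large $n$. Outside the failure event, for a suitable constant $C$, we have $N_{t-1}\ge N^\star$ whenever $C\log n\le t\le e^{cn}$. By (10), $q_{tk}(1\mid x_k)\ge1-\varepsilon$ for all these $t$ and all $k$. ∎

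### B.6 Proof of Theorem 5

We have $\frac1K\sum_j\nu_j=\bar\mu$. Applying Lemma 1 and (2) to the modified objective gives

$$b\,\mathrm{KL}_{\mu_k}(q_{tk}\|p)+\alpha\,\mathrm{KL}_{\bar\mu}(q_{tk}\|p)\le\alpha E^\nu_{t-1}.$$

The left side equals $(b+\alpha)\,\mathrm{KL}_{\nu_k}(q_{tk}\|p)$. Averaging over $k$ gives $E_t^\nu\le R_1E^\nu_{t-1}$. Since $\nu_k\ge R_1\bar\mu$, Pinsker's inequality shows that the system recovers. ∎
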